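# Searchable neighborhoods of bipartite boolean quadratic programs and the alternating algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating algorithm for the bipartite boolean quadratic programming problem (BBQP) with $m+n$ variables, $m\le n$, fixes one group of variables and optimizes the other. Call the set of solutions examined in one such step a *line*. We prove that any set of solutions that cannot be covered by $(n+1)^{3k+2}$ lines projects onto the whole solution space of a $(k+1)\times(k+1)$ instance. Consequently, under a nonuniform exponential time hypothesis, every data-independent neighborhood in which local optimality can be tested in polynomial time is covered by $n^{O(\log n)}$ lines. Unconditional versions are given for linear programming and for $(\max,+)$ dynamic programming. Under the same hypothesis we determine, up to a constant factor, the best guarantee that such a neighborhood can offer. Its local optima can be guaranteed a fraction $\Theta(\min\{1,\sqrt{(\log n)/m}\})$ of the optimal gain over the average value, and no more. The limit also holds for restart and variable neighborhood schemes that learn about the instance only through polynomially many exact searches of such neighborhoods, each containing a line.

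## 1 Introduction

Given an $m\times n$ matrix $Q$ and row vectors $c\in\mathbb R^m$ and $d\in\mathbb R^n$, the *bipartite boolean quadratic programming problem* (BBQP) is

$$\text{Maximize } f(x,y)=x^TQy+cx+dy\qquad\text{subject to } x\in\{0,1\}^m,\ y\in\{0,1\}^n .$$

We take $m\le n$ and write $\mathcal F$ for the set of all solutions. The problem includes maximum weight biclique, rank-one binary matrix approximation and the computation of the cut norm.

The objective becomes linear when either $x$ or $y$ is fixed. It is therefore easy to maximize over a set $\{x\}\times\{0,1\}^n$ or $\{0,1\}^m\times\{y\}$. We call these sets *lines*. The *alternating algorithm* repeatedly searches the two lines through the current solution. The larger neighborhood $N^\alpha$ allows at most $\alpha$ flips on one side and any number on the other, and for fixed $\alpha$ it is a union of polynomially many lines. Moves of this kind are used in successful heuristics for BBQP [9, 13, 14] and for the bilinear assignment problem [22].

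Punnen, Sripratak and Karapetyan [18] compared such heuristics with the average objective value $\mathcal A$ of all solutions. They showed that a local optimum of $N^\alpha$ can be worse than $\mathcal A$, even for $\alpha=n/5$. Their results suggest two questions. Is there an efficiently searchable neighborhood of an essentially different kind? How good can the local optima of any efficiently searchable neighborhood be?

Which very large neighborhoods can be searched is a basic question in local search [1]. For quadratic objectives it has usually been studied one neighborhood at a time. Deineko and Woeginger [7] proved hardness for a list of neighborhoods of the quadratic assignment problem, and Woods and Punnen [23] did so for the quadratic traveling salesman problem. Gutin and Yeo [10] bounded the cardinality of all searchable neighborhoods of the asymmetric traveling salesman problem, assuming NP $\not\subseteq$ P/poly. Closest in method is the work of Papadimitriou, Schapira and Singer [17] on mechanism design. They used the Sauer–Shelah lemma to embed a hard problem in any sufficiently large set of solutions.

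For BBQP, cardinality does not decide the matter. When $m=n$, the set $\{(x,x)\}$ is smaller than $N^0$, yet searching it amounts to solving the general boolean quadratic program. We show that the relevant quantity is $\tau(S)$, the least number of lines needed to cover $S$.

As in [7, 10], a *neighborhood* assigns to each solution $z$ a nonempty set $N(z)\subseteq\mathcal F$ that does not depend on $Q,c,d$. We call it *polynomially searchable* if one can decide in polynomial time whether $N(z)$ contains a solution better than $z$. This is weaker than asking for a best neighbor. Our conditional results assume either NP $\not\subseteq$ P/poly or the following nonuniform version of the exponential time hypothesis [11].

> **Hypothesis (E).** There is $\delta>0$ such that, for all large $k$, INDEPENDENT SET on graphs with $k$ vertices requires boolean circuits of size at least $2^{\delta k}$.

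In Section 2 we prove a two-sided form of the Sauer–Shelah lemma, in which $\tau(S)$ replaces $|S|$. In Section 3 we deduce that, under (E), every polynomially searchable neighborhood is covered by $n^{O(\log n)}$ lines. Under (E), this also characterizes the feasible sets over which BBQP has circuits of quasi-polynomial size. We obtain polynomial bounds on $\tau$ for neighborhoods invariant under relabeling, again under (E), and for polynomial size $(\max,+)$ dynamic programs, unconditionally.

Sections 4 and 5 answer the second question. For a nonconstant objective with optimal value $f^*$, define the *gain ratio* of a solution $z$ by

$$\rho(z)=\frac{f(z)-\mathcal A}{f^*-\mathcal A}.$$

Under (E), the best gain ratio that a polynomially searchable neighborhood can guarantee at its local optima is $\Theta(\min\{1,\sqrt{(\log n)/m}\})$. In contrast, the semidefinite algorithm of Alon and Naor [4] yields a constant gain ratio. The rate $\sqrt{(\log n)/n}$ also occurs in the oracle bounds of Khot and Naor [15] for the $L_1$ diameter of a convex body. Here a single search may cover any set that admits an efficient algorithm.

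We write $\mathbb B^n=\{0,1\}^n$ and $\Phi(n,k)=\sum_{i\le k}\binom ni$. Indices of $x$ are called *rows* and indices of $y$ are called *columns*. The restriction of $x$ to an index set $I$ is $x_I$. A function of $n$ is *quasi-polynomial* if it is at most $2^{(\log n)^{O(1)}}$.

## 2 Lines and shattered sets

A set $S\subseteq\mathcal F$ *shatters* a pair $(I,J)$ of row and column sets if $(x_I,y_J)$ takes all $2^{|I|+|J|}$ values as $(x,y)$ ranges over $S$. The *width* $\kappa(S)$ of a nonempty set $S$ is the largest $k$ for which $S$ shatters a pair with $|I|=|J|=k$. Deleting rows or columns cannot increase the width.

For example, $N^\alpha$ has width $\alpha$ when $\alpha\le m$. In particular, $N^0$ has width zero, although every $x$ and every $y$ occurs in it. Shattering the two sides separately is thus much weaker than shattering them together.

A *matching* is a set of solutions no two of which lie on a common line. Regard $S$ as the edge set of a bipartite graph with vertex classes $\mathbb B^m$ and $\mathbb B^n$. By König's theorem, $\tau(S)$ is the largest size of a matching in $S$.

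We use the Sauer–Shelah lemma [19, 21]: a set of more than $\Phi(n,k)$ vectors in $\mathbb B^n$ takes all possible values on some $k+1$ coordinates. The counting step (b) below follows Pajor's proof of that lemma [16].

**Theorem 1.** *If $S\subseteq\mathcal F$ has width at most $k$, then*

$$\tau(S)\le\Phi(n,k)\left(1+m\,\Phi(m,k)\binom n{k+1}\right)\le\Phi(n,k+1)^4 .$$

*In particular, every nonempty $S\subseteq\mathcal F$ satisfies*

$$2^{\kappa(S)}\le\tau(S)\le(n+1)^{3\kappa(S)+2}.\tag{1}$$

*Proof.* Let $M\subseteq S$ be a matching of size $\tau(S)$, and put $t=\Phi(n,k)$. For $A\subseteq M$, let $s(A)$ be the number of pairs $(I,J)$ shattered by $A$ with $|J|=k+1$. Here $I$ is arbitrary and may be empty. The bound on the width forces $|I|\le k$, so

$$s(M)\le\Phi(m,k)\binom n{k+1}.$$

The function $s$ has two properties.

(a) *If $s(A)=0$, then $|A|\le t$.* The $y$-components of the members of $A$ are distinct. If there were more than $t$ of them, $A$ would shatter some $(\emptyset,J)$ with $|J|=k+1$.

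(b) *If $A$ is split into $A_0$ and $A_1$ by the value of $x_i$, then $s(A)\ge s(A_0)+s(A_1)$.* A pair $(I,J)$ shattered by either part has $i\notin I$ and is shattered by $A$. If both parts shatter it, then $A$ also shatters $(I\cup\{i\},J)$.

We claim that if the $x$-components of the members of $A$ agree outside a set of $r$ rows, then

$$|A|\le t\,(1+r\,s(A)).$$

For $r=0$ we have $|A|\le1$, because $A$ is a matching. Let $r\ge1$. If $s(A)=0$, the claim follows from (a). Otherwise split $A$ along one of the $r$ rows. By induction and (b),

$$|A|\le t\bigl(2+(r-1)(s(A_0)+s(A_1))\bigr)\le t\bigl(2+(r-1)s(A)\bigr)\le t\,(1+r\,s(A)).$$

Taking $A=M$ and $r=m$ gives the first inequality of the theorem.

Put $F=\Phi(n,k+1)$. Since $m\le F-1$, the bound just obtained is at most $F(1+(F-1)F^2)\le F^4$. Since $\Phi(n,k)\le(n+1)^k$, it is also at most $(n+1)^{3k+2}$.

Finally, suppose $S$ shatters $(I,J)$ with $|I|=|J|=\kappa(S)$. For each $w\in\mathbb B^{\kappa(S)}$, choose a member of $S$ with $x_I=y_J=w$. These members form a matching, which gives the lower bound in (1). ∎

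The coefficient $3$ in (1) cannot be lowered below $2$. Let $m=n\ge 2k+1$, and let $S$ consist of all $(x,x)$ in which $x$ has at most $2k+1$ ones. A shattered pair has $I\cap J=\emptyset$ and $|I|+|J|\le2k+1$. Thus $\kappa(S)=k$, while $\tau(S)=\Phi(n,2k+1)$.

Section 4 needs a version of Theorem 1 that does not involve the number of variables. We obtain it by Dudley's method of sampling coordinates [8]. Let $\Delta(x,x')$ be the fraction of coordinates in which $x$ and $x'$ differ.

**Corollary 2.** *There is an absolute constant $C_0$ with the following property. Let $S\subseteq\mathbb B^m\times\mathbb B^m$ have width less than $k$, and let $0<\epsilon\le1/2$. Then there is $D\subseteq\mathbb B^m$ with $|D|\le\epsilon^{-C_0k}$ such that, for every $(x,y)\in S$, at least one of $x$ and $y$ is within distance $\epsilon$ of $D$.*

*Proof.* Choose a maximal set $M\subseteq S$ in which any two members are at distance more than $\epsilon$ in both components. Let $D$ consist of all components of members of $M$. By maximality, $D$ has the required covering property. As $|D|\le2|M|$, it remains to bound $|M|$, and we may assume $|M|\ge2$.

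Sample $r=\lceil2\epsilon^{-1}\ln|M|\rceil$ indices independently and uniformly. The probability that some two members of $M$ agree, in one of their components, on all sampled indices is at most $|M|(|M|-1)e^{-\epsilon r}<1$. Hence some restriction to at most $r$ rows and $r$ columns is a matching of size $|M|$. Theorem 1 gives

$$|M|\le\Phi(r,k)^4\le\bigl(e(r+k)/k\bigr)^{4k}.$$

With $h=k^{-1}\ln|M|$, this implies $h\le4\ln(2e/\epsilon)+4\ln(h+1)$. Since $4\ln(h+1)\le h/2+5$, we get $h\le8\ln(2e/\epsilon)+10=O(\ln(1/\epsilon))$. ∎

## 3 Complexity of neighborhood search

We first show that a set of large width is hard to search, whichever solution is the current one.

**Theorem 3.** *Let $z^0\in\mathcal F$, and let $S\subseteq\mathcal F$ have width at least $k+1\ge 2$. Suppose a circuit of size $T$ decides, for all integer data of absolute value at most $4n^3$, whether $S$ contains a solution better than $z^0$. Then INDEPENDENT SET on $k$ vertices has a circuit of size $T+k^{O(1)}$.*

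*Proof.* Label the rows and the columns of a shattered pair by $0,1,\dots,k$. All other variables receive zero coefficients. Let a graph $G$ on $\{1,\dots,k\}$ and a target $r\in\{1,\dots,k\}$ be given, and put

$$g(x,y)=\sum_{i=1}^kx_iy_i-\sum_{\{i,j\}\in E(G),\ i<j}x_iy_j .$$

Let $W=\{i\ge1:x_i=y_i=1\}$. Then $g(x,y)$ is at most $|W|$ minus the number of edges inside $W$. So $g(x,y)\ge r$ implies that $G$ has an independent set of size $r$. Note also that $|g|\le k^2$.

Write $z^0=(x^0,y^0)$, $\xi_i=|x_i-x_i^0|$ and $\eta_j=|y_j-y_j^0|$. On binary vectors, $\xi_i$ is affine in $x_i$ and $\eta_j$ is affine in $y_j$. Define

$$f=g+\bigl(g(z^0)-r+1\bigr)\xi_0\eta_0-2k^2\Bigl[(1-\xi_0)\sum_{j=0}^k\eta_j+(1-\eta_0)\sum_{i=0}^k\xi_i\Bigr].\tag{2}$$

Up to an additive constant, this is a BBQP objective with integer coefficients of absolute value at most $4(k+1)^3\le 4n^3$. Moreover, $f(z^0)=g(z^0)$.

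Suppose $\xi_0\eta_0=0$. If the bracket in (2) vanishes, then all $\xi_i$ and $\eta_j$ vanish, and $f=f(z^0)$. If it does not vanish, then $f\le g-2k^2\le f(z^0)$. Suppose instead that $\xi_0=\eta_0=1$. Then $f-f(z^0)=g-r+1$.

Thus a solution is better than $z^0$ exactly when $\xi_0=\eta_0=1$ and $g\ge r$. If such a solution exists, $G$ has an independent set of size $r$. Conversely, let $W$ be an independent set of size $r$. By shattering, $S$ contains a solution with $\xi_0=\eta_0=1$ in which both $x$ and $y$ equal the indicator of $W$ on $\{1,\dots,k\}$. This solution is better than $z^0$.

The coefficients of (2) are computed from $(G,r)$ by a circuit of size $k^{O(1)}$. The result follows. ∎

**Theorem 4.** *Let $N$ be a polynomially searchable neighborhood. Let $\tau_n$ be the maximum of $\tau(N(z))$ over all $m\le n$ and all $z$.*

1. *Unless NP $\subseteq$ P/poly, there is no $\epsilon>0$ such that $\tau_n\ge2^{n^\epsilon}$ for all large $n$.*
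2. *Under (E), every $N(z)$ has width $O(\log n)$, and $\tau_n\le n^{O(\log n)}$.*

*More generally, under (E), a set $S$ that admits a circuit of size $T\ge2$ as in Theorem 3 satisfies $\kappa(S)=O(\log T)$ and $\tau(S)\le T^{O(\log n)}$.*

*Proof.* With $z$ fixed, the search algorithm gives a circuit of size $n^{O(1)}$ for $N(z)$.

Suppose $\tau_n\ge2^{n^\epsilon}$ for all large $n$. By (1), for all large $n$ some $N(z)$ has width at least $n^{\epsilon/2}$. Given $k$, apply Theorem 3 with $n=\lceil(k+1)^{2/\epsilon}\rceil$. This gives polynomial size circuits for INDEPENDENT SET and proves part 1.

Under (E), Theorem 3 gives $2^{\delta k}\le T+k^{O(1)}$ for $k=\kappa(S)-1$, provided $k$ is large. Hence $\kappa(S)=O(\log T)$. The remaining statements follow from (1). ∎

The same conclusion extends to $n$ variables divided into $r\ge2$ blocks, when arbitrary products between different blocks are allowed. Number the blocks from $0$ to $r-1$. Each of the $\lceil\log_2r\rceil$ binary digits defines a bipartition to which Theorem 4 applies. Intersecting one line from each bipartition leaves at most one block free. Under (E), a polynomially searchable neighborhood is therefore covered by $n^{O(\log n\log r)}$ sets, in each of which only one block varies.

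We now prove a converse of Theorem 4. The covering lines need not be known in advance.

**Theorem 5.** *Given an oracle that maximizes linear functions over a nonempty set $S\subseteq\mathcal F$, one can maximize $f$ over $S$ with $O(mn\,\tau(S)^3)$ oracle calls. The additional work is polynomial in $\tau(S)$ and the input length.*

*Proof.* One call finds a member of $S$ with prescribed values on prescribed coordinates, or shows that there is none. We use this to build a maximal matching.

Suppose $(x^1,y^1),\dots,(x^r,y^r)$ have been chosen, with $r\ge 1$. Every $x\notin\{x^1,\dots,x^r\}$ has a shortest prefix that is not a prefix of any $x^i$. There are at most $rm$ such prefixes, and similarly at most $rn$ for $y$. Thus $r^2mn$ calls either extend the matching or show that it is maximal.

The process stops with $r\le\tau(S)$. The $2r$ lines through the chosen solutions then cover $S$. On each of them $f$ is affine. One call, with a large penalty for changing the fixed variables, finds the best member of $S$ on that line. ∎

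Theorems 4 and 5 immediately give the following classification, valid for arbitrary side constraints.

**Corollary 6.** *Assume (E), and let $S_n\subseteq\mathbb B^n\times\mathbb B^n$ be nonempty sets. BBQP restricted to $S_n$ has circuits of size quasi-polynomial in the input length if and only if linear optimization over $S_n$ has such circuits and $\tau(S_n)$ is quasi-polynomial.*

For linear programming formulations no hypothesis is needed. Let $\operatorname{xc}(P)$ be the least number of inequalities in an extended formulation of a polytope $P$, and put

$$P(S)=\operatorname{conv}\{(x,y,xy^T):(x,y)\in S\}.$$

**Corollary 7.** *For nonempty sets $S_n\subseteq\mathbb B^n\times\mathbb B^n$, $\operatorname{xc}(P(S_n))$ is quasi-polynomial if and only if both $\operatorname{xc}(\operatorname{conv}S_n)$ and $\tau(S_n)$ are.*

*Proof.* The members of $S$ on a line span a face of $\operatorname{conv}S$, and $xy^T$ is linear on that face. Balas's bound $\operatorname{xc}(\operatorname{conv}\bigcup_iP_i)\le\sum_i(\operatorname{xc}(P_i)+1)$ [5] therefore gives

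$$\operatorname{xc}(P(S))\le\tau(S)\,(\operatorname{xc}(\operatorname{conv}S)+1).$$

Conversely, passing to faces and projections does not increase $\operatorname{xc}$. The polytope $P(S)$ projects onto $\operatorname{conv}S$. If $k=\kappa(S)\ge1$, it also projects onto $P(\mathbb B^k\times\mathbb B^k)$. The face of the latter given by $\sum_i(x_i+y_i-2x_iy_i)=0$ projects onto $\operatorname{conv}\{xx^T:x\in\mathbb B^k\}$. This polytope has $\operatorname{xc}\ge1.5^k$ by Kaibel and Weltge [12]. Now apply (1). ∎

In two natural cases the logarithmic loss in the exponent can be removed.

For the first, let $m=n$. Call a neighborhood *symmetric* if, for each $n$, it is given by a list of permitted pairs $(s,t)$: a neighbor is obtained by flipping any $s$ variables of $x$ and any $t$ variables of $y$. Let $\alpha_n$ be the maximum of $\min\{s,n-s,t,n-t\}$ over the list. Then $N(z)$ lies in the union of the neighborhoods $N^{\alpha_n}$ of $z$ and of its complement. The next theorem says that, up to complementation, the neighborhoods studied in [18] contain all searchable symmetric ones.

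**Theorem 8.** *Assume (E). A symmetric neighborhood whose list is computable in time polynomial in $n$ is polynomially searchable if and only if $\alpha_n$ is bounded.*

*Proof.* If $\alpha_n$ is bounded, then for each permitted pair one side has polynomially many choices. Enumerate them, and choose the best flips on the other side by sorting.

Conversely, suppose the neighborhood is polynomially searchable, and let $(s,t)$ attain $\alpha_n$. Choose $x^0=\mathbf 0$ if $s\le n/2$ and $x^0=\mathbf 1$ otherwise. Choose $y^0$ from $t$ in the same way. Then $N(z^0)$ contains all solutions with $\min\{s,n-s\}$ ones in $x$ and $\min\{t,n-t\}$ ones in $y$. Both numbers lie between $\alpha_n$ and $n/2$.

It follows that on any $k+1=\lfloor n/2\rfloor$ rows and columns, every pattern with at most $\alpha_n$ ones on each side occurs in $N(z^0)$. For $r<\alpha_n$, these patterns include all those needed in the proof of Theorem 3. So a circuit of size $n^{O(1)}$, with exponent independent of $r$, decides whether a graph on $k$ vertices has an independent set of size $r$.

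We finish with a standard grouping argument (see [6]). Let $2\le r<\alpha_n$, and let $G$ have $\ell=r\lfloor\log_2(k/r)\rfloor$ vertices, divided into $r$ equal groups. There are at most $(\ell+1)^r$ ways to prescribe how many vertices are taken from each group.

For each prescription, form a graph whose vertices are the independent subsets of the groups that have the prescribed sizes. Join two subsets if they belong to the same group or if an edge of $G$ runs between them. This graph has at most $k$ vertices, and we pad it with vertices adjacent to all others. Its independent sets of size $r$ correspond to the independent sets of $G$ that meet the prescription.

Thus INDEPENDENT SET on $\ell$ vertices has circuits of size $n^C(\ell+1)^r$, with $C$ independent of $r$. Hypothesis (E) requires size at least $2^{\delta\ell}\ge(k/2r)^{\delta r}$. If $\alpha_n$ were unbounded, we could fix $r>C/\delta$ and let $n\to\infty$ through values with $\alpha_n>r$, which is a contradiction. ∎

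The second case is dynamic programming. A *$(\max,+)$ circuit* has the entries of $Q,c,d$ and the constant $0$ as inputs. Each gate takes the maximum or the sum of two earlier values. The proof below adapts an argument of Schnorr [20].

**Theorem 9.** *Let $|S|\ge2$. If a $(\max,+)$ circuit with $T$ gates computes $\max_Sf$ for all real data, then $\tau(S)\le2T$.*

*Proof.* Identify $S$ with $E=\{(x,y,xy^T):(x,y)\in S\}$. We first show that if $A+B\subseteq E$ and $|A|,|B|\ge2$, then $A+B$ lies on a line.

Take distinct $a,a'\in A$ and distinct $b,b'\in B$. Let $z^1,z^2,z^3,z^4$ be the solutions $a+b$, $a'+b'$, $a+b'$, $a'+b$. Then $z^3\notin\{z^1,z^2\}$. Writing $\hat x=(1,x)$ and $\hat y=(1,y)$, we have

$$\hat x^1(\hat y^1)^T+\hat x^2(\hat y^2)^T=\hat x^3(\hat y^3)^T+\hat x^4(\hat y^4)^T.$$

Suppose $x^1\ne x^2$ and $y^1\ne y^2$. Then this matrix has rank two, so $\hat x^3,\hat x^4$ span the same plane as $\hat x^1,\hat x^2$. No three distinct binary vectors are collinear, so $\{x^3,x^4\}=\{x^1,x^2\}$. Linear independence now gives $z^3\in\{z^1,z^2\}$, a contradiction.

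Hence $x^1=x^2$ or $y^1=y^2$. In the first case $x^3+x^4=2x^1$, so all four $x$-components agree, and both $a-a'$ and $b-b'$ have zero $x$-part. In the second case both have zero $y$-part. A difference of two distinct members of $E$ cannot have both parts zero. The case is therefore determined by $(a,a')$ alone, and also by $(b,b')$ alone. So it is the same for all choices, and $A+B$ lies on a line.

Each node $g$ of the circuit computes a maximum of linear forms in the data. Let $A_g$ be the set of their integer coefficient vectors, formed by unions at maximum gates and by set sums at addition gates. At the output, $A_g$ and $E$ have the same convex hull. Since $E$ consists of binary vectors, $A_g=E$ there. Put $B_g=\{b:A_g+b\subseteq E\}$. At the output, $B_g=\{0\}$.

Fix $e\in E$. We walk down from the output, maintaining $e\in A_g+B_g$, $|A_g|\ge2$ and $|B_g|=1$. At a maximum gate, choose a child $h$ with $e\in A_h+B_g$. At an addition gate, choose a child $h$ with $|A_h|\ge2$. In both cases $e\in A_h+B_h$. There are three possibilities.

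- If $|A_h|=1$, then $g$ is a maximum gate and $e$ is the only member of $A_h+B_g$. Stop.
- If $|A_h|,|B_h|\ge2$, then $e$ lies on the line containing $A_h+B_h$. Stop.
- Otherwise continue from $h$.

The walk stops, because every input node $h$ has $|A_h|=1$. All solutions whose walks stop at a given wire lie on one line, and there are $2T$ wires. ∎

## 4 Gain over the average value and local search

We now bound the quality of the solutions obtainable by searching sets of small width. To cover more than a single run of local search, we use the following model.

A *search scheme with parameters $(k,q)$* is a randomized algorithm, with no limit on its running time, that learns about the instance only through at most $q$ adaptive calls. In each call it names a set $S\subseteq\mathcal F$ that has width less than $k$ and contains at least one line. It receives $\max_Sf$ and the set of all maximizers in $S$. At the end it outputs any solution.

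The model includes best-improvement search in neighborhoods containing $N^0$, combined with restarts, random perturbations, moves between equally good solutions and changes of neighborhood. Some condition such as containing a line is necessary, because calls on single solutions would reveal all the data.

**Theorem 10.** *There is an absolute constant $C$ such that the following hold for all integers $1\le k\le m/8$.*

1. *If $N(\mathbf 0,\mathbf 0)$ has width less than $k$, then there is an instance in which $(\mathbf 0,\mathbf 0)$ is locally optimal and has gain ratio at most $C\sqrt{k/m}$.*
2. *For every search scheme with parameters $(k,q)$ there is an instance on which, with probability at least $1-(q+2)e^{-k}$, the output has gain ratio at most $C\sqrt{k/m}$.*

Our instances involve only the first $m$ columns. Put $a_i=2x_i-1$ and $b_i=2y_i-1$ for $i\le m$. Use the normalized inner product $\langle a,b\rangle=\frac1m\sum_ia_ib_i$, so that $\langle a,b\rangle=1-2\Delta(a,b)$.

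Choose $u,v\in\{-1,1\}^m$ independently and uniformly, and define

$$\pi(a)=(\langle u,a\rangle,\langle v,a\rangle),\qquad B(a,b)=\langle u,a\rangle\langle v,b\rangle-\langle v,a\rangle\langle u,b\rangle .$$

Thus $B(a,b)$ is the determinant of $\pi(a)$ and $\pi(b)$, and $B(a,b)=B(a,b-a)$. For sign vectors $a,b$ and the Euclidean norm, it follows that

$$\|\pi(a-b)\|\le3\Delta(a,b),\qquad |B(a,b)|\le\|\pi(a)\|\,\min\{\|\pi(b)\|,\,3\Delta(a,b)\}.\tag{3}$$

A union bound over the lines of Theorem 1 would prove the next lemma with an extra factor $\sqrt{\log m}$. We remove this factor by chaining [8]. The difficulty is that Corollary 2 approximates only one component of a solution, and that component may change from one scale to the next.

**Lemma 11.** *There is an absolute constant $C_1$ such that, if $S$ has width less than $k\le m$, then with probability at least $1-e^{-k}$,*

$$|B(a,b)|\le C_1\sqrt{k/m}\;\Delta(a,b)\quad\text{for every solution in }S.$$

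*Proof.* All implied constants are absolute. Put $\gamma=\sqrt{k/m}$ and $\epsilon_j=2^{-2^j}$. Let $\ell\ge0$ be the least index with $\epsilon_\ell\le\gamma$. For $0\le j\le\ell$, apply Corollary 2 with $\epsilon_j$ to the restriction of $S$ to the first $m$ columns. This gives sets $D_j$ of sign vectors with $\ln|D_j|\le C_0k2^j$.

For every $w\in\mathbb R^m$, Hoeffding's inequality gives

$$\Pr\Bigl[|\langle u,w\rangle|>\theta\sqrt{\langle w,w\rangle/m}\Bigr]\le2e^{-\theta^2/2},$$

and likewise for $v$. Apply this with $\theta=K\sqrt{k2^j}$ to all $p\in D_j$ and, for $j\ge1$, to all differences $p-p'$ with $p\in D_j$ and $p'\in D_{j-1}$. The total failure probability is at most

$$\sum_{j\ge0}8\exp\bigl((2C_0-K^2/2)k2^j\bigr),$$

which is at most $e^{-k}$ for a large constant $K$. Outside this event, all these vectors satisfy

$$\|\pi(p)\|=O(\gamma2^{j/2}),\qquad\|\pi(p-p')\|=O\Bigl(\gamma2^{j/2}\sqrt{\Delta(p,p')}\Bigr).\tag{4}$$

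Fix a solution $(a,b)$ of $S$ and write $\Delta=\Delta(a,b)$. We may assume $a\ne b$. For each $j$ choose $p_j\in D_j$ and $w_j\in\{a,b\}$ with $\Delta(p_j,w_j)\le\epsilon_j$. Since $|B(a,b)|$ is symmetric in $a$ and $b$, we may assume $w_\ell=a$. Let $h$ be the least index such that $w_j=a$ for all $j\ge h$. Then

$$\Delta(p_j,p_{j-1})\le\begin{cases}2\epsilon_{j-1}+\Delta&\text{if }1\le j\le h,\\2\epsilon_{j-1}&\text{if }j>h.\end{cases}$$

Write $a=p_0+\sum_{j=1}^\ell(p_j-p_{j-1})+(a-p_\ell)$. By (3), the image of the last term under $\pi$ has norm at most $3\gamma$. Apply (4) to the other terms. As $\sum_j2^{j/2}\sqrt{\epsilon_{j-1}}$ converges, we obtain

$$\|\pi(a)\|=O\bigl(\gamma(1+\sqrt{2^h\Delta})\bigr).\tag{5}$$

If $2^h\Delta\le1$, then $\|\pi(a)\|=O(\gamma)$, and (3) gives $|B(a,b)|=O(\gamma\Delta)$.

Now suppose $2^h\Delta>1$. Then $h\ge1$ and $w_{h-1}=b$. Since $h-1<\ell$, we have $\gamma<\epsilon_{h-1}$. Hence

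$$\|\pi(b)\|\le\|\pi(p_{h-1})\|+3\epsilon_{h-1}=O(2^{h/2}\epsilon_{h-1}).$$

By (5), $\|\pi(a)\|=O(\gamma2^{h/2})$. Using (3) and $1<2^h\Delta$, we conclude that

$$|B(a,b)|=O(\gamma2^h\epsilon_{h-1})=O(\gamma\Delta\,4^h\epsilon_{h-1})=O(\gamma\Delta),$$

because $4^h\epsilon_{h-1}$ is bounded. ∎

*Proof of Theorem 10.* Let $\gamma=\sqrt{k/m}$. Choose a rational $\lambda$ with $1/(2C_1\gamma)\le\lambda\le1/(C_1\gamma)$, and put

$$f=\langle a,b\rangle-1+\lambda B(a,b).$$

This function is affine in $x$, affine in $y$, and zero whenever $a=b$. In particular it vanishes at $(\mathbf 0,\mathbf 0)$, so it is a BBQP objective. Its average value is $\mathcal A=-1$.

The values of $f-\mathcal A$ at $(a,b)=(u,v)$ and at $(a,b)=(v,-u)$ have mean $\lambda(1-\langle u,v\rangle^2)$. Also,

$$\Pr[\langle u,v\rangle^2>1/2]\le2e^{-m/4}\le e^{-k}.$$

So with probability at least $1-e^{-k}$ we have $f^*-\mathcal A\ge\lambda/2$. In that event,

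$$f(z)\le0\quad\text{implies}\quad\rho(z)\le2/\lambda\le4C_1\gamma.\tag{6}$$

For any fixed set $S$ of width less than $k$, Lemma 11 shows that with probability at least $1-e^{-k}$,

$$f\le-\Delta(a,b)\quad\text{throughout }S.\tag{7}$$

For part 1, take $S=N(\mathbf 0,\mathbf 0)$. Since $2e^{-k}<1$, some choice of $u,v$ satisfies both (6) and (7). This choice gives the required instance.

For part 2, fix the random choices of the scheme. Run it with fictitious answers: in every call, report the value $0$, and report as maximizers the solutions of the named set with $a=b$. Let $S_1,\dots,S_{q'}$, with $q'\le q$, be the sets named in this run, and let $z$ be the output. None of these depends on $u$ or $v$.

With probability at least $1-(q+2)e^{-k}$, (6) holds, and (7) holds for each $S_i$ and for the set $\{z\}$, which has width zero. Each $S_i$ contains a line, and every line contains a solution with $a=b$. By (7), the fictitious answers are then the true answers. The actual run therefore also outputs $z$. Since $f(z)\le0$, we get $\rho(z)\le4C_1\gamma$.

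Averaging over the random choices of the scheme yields one pair $u,v$ with the stated property. ∎

## 5 A neighborhood with a matching guarantee

We next show that Theorem 10 is tight up to a constant factor when $k\ge\log_2m$. The construction uses four-wise independence, as in the domination analysis of Alon, Gutin and Krivelevich [3]. Khot and Naor [15] obtain the corresponding estimate for linear forms by random sampling.

**Theorem 12.** *For $1\le k\le m$ there is an explicit data-independent union of $O(2^km^2)$ lines whose best solution has gain ratio at least $\sqrt{k/(24m)}$ on every nonconstant instance. It can be searched with $O(2^km^3n)$ arithmetic operations.*

*Proof.* Let $H_0$ be a list of $O(m^2)$ vectors in $\{-1,1\}^m$ such that the coordinates of a random member are uniform and four-wise independent [2]. Divide the rows into $k$ blocks, each of size at most $2m/k$. Let $H$ consist of all vectors obtained from members of $H_0$ by negating any collection of blocks. We use the lines $2x-\mathbf 1=h$ for $h\in H$. Each can be searched with $O(mn)$ operations.

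Let $w\in\mathbb R^m$, let $I$ be a block, and put $Z=\sum_{i\in I}w_ih_i$ for a random $h\in H_0$. Then $\mathbb EZ^2=\|w_I\|_2^2$ and $\mathbb EZ^4\le3\|w_I\|_2^4$. By Hölder's inequality,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\|w_I\|_2}{\sqrt3}\ge\theta\|w_I\|_1,\qquad\text{where }\theta=\sqrt{\frac k{6m}} .$$

The signs of the blocks can be chosen freely, so $\max_{h\in H}w\cdot h\ge\theta\|w\|_1$ for every $w$. By separation, $\operatorname{conv}H$ contains $[-\theta,\theta]^m$.

In the variables $a=2x-\mathbf 1\in\{-1,1\}^m$ and $b=2y-\mathbf 1\in\{-1,1\}^n$, write

$$F(a,b)=f-\mathcal A=a^TQ'b+c'a+d'b .$$

Let $V$ be the maximum of $F$ on our lines. Since $F$ is affine in $a$, we have $V\ge F(a,b)$ for every $a\in\operatorname{conv}H$ and every sign vector $b$. Taking $a=0$ shows that $V\ge0$. If $(a^*,b^*)$ is optimal, then

$$\theta F(a^*,b^*)=F(\theta a^*,b^*)+(1-\theta)F(0,-b^*)\le2V .$$

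The gain ratio is therefore at least $\theta/2$. ∎

**Corollary 13.** *Let $n\ge2$ and $\beta=\min\{1,\sqrt{(\log n)/m}\}$.*

1. *There is a polynomially searchable neighborhood all of whose local optima have gain ratio $\Omega(\beta)$.*
2. *Under (E), every polynomially searchable neighborhood has, for each $m\le n$, an instance with a local optimum of gain ratio $O(\beta)$.*
3. *Under (E), consider a search scheme that makes at most $T\ge2$ calls, each to a set that admits a circuit of size $T$ as in Theorem 3. On some instance its output has gain ratio $O(\sqrt{(\log T)/m})$ with probability at least $1-1/T$.*
4. *Unless NP $\subseteq$ P/poly, no polynomially searchable neighborhood guarantees gain ratio $n^{-1/2+\epsilon}$ at its local optima for a fixed $\epsilon>0$ and all large $m=n$.*

*Proof.* For part 1, let every $N(z)$ be the set of Theorem 12 with $k=\min\{m,\lceil\log_2n\rceil\}$.

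For parts 2 and 3, Theorem 4 bounds the widths by $O(\log n)$ and $O(\log T)$, respectively. Apply Theorem 10 with $k$ a sufficiently large multiple of the relevant logarithm. If $k>m/8$, the assertions are trivial because $\rho\le1$.

In part 4, such a guarantee and Theorem 10 would give $\kappa(N(\mathbf 0,\mathbf 0))=\Omega(\min\{n,n^{2\epsilon}\})$ for all large $n$. Theorem 3 would then give polynomial size circuits for INDEPENDENT SET. ∎

Algorithms that read the data can do much better. The algorithm of Alon and Naor [4] approximates $\max a^TQ'b$ within a constant factor. Negating both vectors if necessary makes $c'a+d'b$ nonnegative. Gains of at least $\|c'\|_1$ and at least $\|d'\|_1$ are each available on a single line. The best of these three solutions has constant gain ratio.

## 6 Conclusion

Under (E), every data-independent, polynomially searchable neighborhood of BBQP is covered by quasi-polynomially many steps of the alternating algorithm. For square instances, the best fraction of the optimal gain over the average that such a neighborhood can guarantee is $\Theta(\sqrt{(\log n)/n})$. Poor local optima, first exhibited for $N^\alpha$ in [18], thus occur in every neighborhood of this kind when quality is measured by the gain ratio.

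Three questions remain open. The first is whether $n^{O(\log n)}$ in Theorem 4 can be replaced by a polynomial, as it can in the settings of Theorems 8 and 9. The second is the best coefficient of $\kappa(S)$ in the exponent of (1), which lies between $2$ and $3$. The third is what can be said about neighborhoods built from the entries of $Q$, which our results do not cover.

## References

[1] R. K. Ahuja, Ö. Ergun, J. B. Orlin, A. P. Punnen. A survey of very large-scale neighborhood search techniques. *Discrete Appl. Math.* 123 (2002) 75–102.

[2] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7 (1986) 567–583.

[3] N. Alon, G. Gutin, M. Krivelevich. Algorithms with large domination ratio. *J. Algorithms* 50 (2004) 118–131.

[4] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35 (2006) 787–803.

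[5] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89 (1998) 3–44.

[6] J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72 (2006) 1346–1367.

[7] V. G. Deineko, G. J. Woeginger. A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem. *Math. Program.* 87 (2000) 519–542.

[8] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6 (1978) 899–929.

[9] F. Glover, T. Ye, A. P. Punnen, G. Kochenberger. Integrating tabu search and VLSN search to develop enhanced algorithms: a case study using bipartite boolean quadratic programs. arXiv:1305.5610.

[10] G. Gutin, A. Yeo. Upper bounds on ATSP neighborhood size. *Discrete Appl. Math.* 129 (2003) 533–538.

[11] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63 (2001) 512–530.

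[12] V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete Comput. Geom.* 53 (2015) 397–401.

[13] D. Karapetyan, A. P. Punnen. Heuristic algorithms for the bipartite unconstrained 0-1 quadratic programming problem. arXiv:1210.3684.

[14] D. Karapetyan, A. P. Punnen, A. J. Parkes. Markov chain methods for the bipartite boolean quadratic programming problem. arXiv:1605.02038.

[15] S. Khot, A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.* 38 (2008) 1448–1463.

[16] A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, Paris, 1985.

[17] C. Papadimitriou, M. Schapira, Y. Singer. On the hardness of being truthful. *Proc. 49th FOCS* (2008) 250–259.

[18] A. P. Punnen, P. Sripratak, D. Karapetyan. Average value of solutions for the bipartite boolean quadratic programs and rounding algorithms. *Theoret. Comput. Sci.* 565 (2015) 77–89. arXiv:1303.0160.

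[19] N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972) 145–147.

[20] C. P. Schnorr. A lower bound on the number of additions in monotone computations. *Theoret. Comput. Sci.* 2 (1976) 305–315.

[21] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific J. Math.* 41 (1972) 247–261.

[22] V. Sokol, A. Ćustić, A. P. Punnen, B. Bhattacharya. Bilinear assignment problem: large neighborhoods and experimental analysis of algorithms. arXiv:1707.07057.

[23] B. D. Woods, A. P. Punnen. A class of exponential neighbourhoods for the quadratic travelling salesman problem. arXiv:1705.05393.
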